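# Hedging on Planar Graphs: Tight Approximation Ratios for Stochastic Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the structure of the underlying graph helps in stochastic vertex cover, when the scenarios are listed explicitly and an edge may be covered in any stage. On planar graphs the deterministic problem has an approximation scheme. We show that the best ratio for the two-stage problem is exactly 3/2, unless ordinary vertex cover on general graphs can be approximated within a constant below 2. Under the same hypothesis, the best ratio is 4/3 on outerplanar graphs, and $2-2/(w+1)$ on graphs of treewidth $w\ge2$ when there are at least $(w+1)/2$ stages. All of these ratios are attained by coloring the graph.

With few stages, the ratio stays away from 2 however many colors the class needs. Every proper minor-closed class admits ratio 15/8 for two stages, and $2-50^{-T}$ for any fixed number $T$ of stages. On these classes the two-stage problem also has a randomized polynomial-time approximation scheme if price inflation is bounded, and a quasi-polynomial one if inflation does not depend on the vertex.

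## 1. Introduction

In many planning problems the network is known in advance, and only the demands and prices on it are uncertain. If the network is planar or has small treewidth, one expects to profit from this. Deterministic vertex cover is a standard example. It is solvable exactly on graphs of bounded treewidth, and it has a polynomial-time approximation scheme (PTAS) on planar graphs [3] and on every proper minor-closed class [6].

Ravi and Sinha [17] showed that two-stage stochastic vertex cover has a 2-approximation even if the price of each vertex changes arbitrarily between stages. On general graphs, therefore, uncertainty costs nothing in the approximation ratio. Is the same true on a planar graph?

We find that it is not, and we determine what remains. A four-coloring gives ratio 3/2, as it did for the deterministic problem before approximation schemes were known [10]. Any smaller constant, even on planar graphs of treewidth 3, would break the factor 2 for vertex cover on general graphs. We then examine how far this phenomenon extends as the graph class, the number of stages and the prices vary.

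## 2. Background

### 2.1. The model

An instance of $T$-stage stochastic vertex cover (SVC) consists of a graph $G=(V,E)$ and an explicitly given scenario tree with $T$ levels. The root is stage 1. Node $\nu$ is reached with probability $p_\nu$, and vertex $v$ can be bought there at price $c_v^\nu\ge0$. Each leaf $k$, called a scenario, has an edge set $E_k\subseteq E$.

A solution chooses purchases at every node so that the vertices bought on the way to each leaf $k$ cover $E_k$. The least expected cost is denoted $OPT$. For $T=2$ we write $c^0$ for the root prices and number the scenarios $1,\dots,m$.

The formulation in [17] also allows edges that must be covered in the second stage. Our lower bounds hold for that larger problem too. Our algorithms are for the case in which every edge may be covered in any stage.

### 2.2. Mathematical formulation

Let $x_v^\nu$ be the extent to which $v$ is bought at $\nu$, and let $q_v^\nu$ be the sum of these variables over $\nu$ and its ancestors. The natural relaxation is

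$$\min \sum_{\nu,v}p_\nu c_v^\nu x_v^\nu\quad\text{s.t.}\quad q_u^k+q_v^k\ge1\ \ \forall k,\ \forall uv\in E_k,\qquad x\ge0. \tag{LP}$$

An *elimination forest* of $G$ is a rooted forest on $V$ in which the ends of every edge of $G$ are an ancestor and a descendant. We write $P_v$ for the path from the root to $v$, inclusive. The *depth* of the forest is $\max_v|P_v|$. A graph with such a forest of depth $d$ has treewidth less than $d$.

### 2.3. Hardness of approximation

We call a ratio *VC-hard* if a polynomial-time algorithm achieving it would give a polynomial-time algorithm for deterministic vertex cover, on all graphs, with a constant ratio below 2. Khot and Regev [13] showed that the latter task is NP-hard under the Unique Games Conjecture. A recent preprint [16] proves this without the conjecture. By that result, a VC-hard ratio cannot be achieved unless P = NP. Our reductions use neither result.

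### 2.4. Literature review

The factor 2 of Ravi and Sinha [17] was extended to several stages by Byrka and Srinivasan [5]. We know of no earlier study of SVC on planar or minor-free graphs. The general method of Shmoys and Swamy [19] doubles a deterministic LP-based ratio, so it cannot go below 2.

Hochbaum [10] obtained ratio $2-2/\chi$ for deterministic vertex cover on $\chi$-colored graphs. Iwata and Nagano [11] proved half-integrality of a relaxation of vertex cover with submodular costs. Our Theorem 1 is a direct adaptation of this line of work, and the new point is that it is optimal.

Other easy problems are known to become hard with a second stage, including bipartite matching [12] and shortest paths [9, 17]. The name "stochastic vertex cover" is also used for an edge-query problem [7], which is unrelated to ours.

### 2.5. Our results

Figure 1 lists the results. An entry $\rho$ in the last column means that every constant below $\rho$ is VC-hard. The parameters $w$ and $h$ are fixed.

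| Graph class | Stages | Det. approx. | Stochastic approximation | Hardness |
|---|---|---|---|---|
| Bipartite | any | 1 | 1 | |
| Outerplanar | $\ge2$ | 1 | $4/3$ | $4/3$ |
| Planar | $\ge2$ | PTAS | $3/2$ | $3/2$ |
| Treewidth $w\ge2$ | $\ge(w+1)/2$ | 1 | $2-\frac2{w+1}$ | $2-\frac2{w+1}$ |
| $K_h$-minor-free, $h\ge5$ | 2 | PTAS | $15/8$ | $3/2$ |
| $K_h$-minor-free, $h>2T$ | fixed $T\ge2$ | PTAS | $2-50^{-T}$ | $2-1/T$ |
| $K_h$-minor-free, $c^k\le\lambda c^0$, $\lambda$ fixed | 2 | PTAS | randomized PTAS | |
| $K_h$-minor-free, $c^k=\lambda_kc^0$ | 2 | PTAS | quasi-polynomial scheme | |

**Fig. 1.** Ratios by graph class

One consequence is that the number of stages matters on sparse graphs, although it does not on general graphs. On treewidth 16, two stages admit ratio 15/8, while for nine stages every constant below $32/17>15/8$ is VC-hard.

Section 3 proves the tight bounds. Section 4 reduces minor-free instances to instances of bounded depth. Sections 5 and 6 give the algorithms for those instances.

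## 3. Planar graphs and bounded treewidth

### 3.1. Algorithm

We apply color-dependent thresholds, like those used for partite hypergraphs [1], to the cumulative purchases, as in [5].

**Theorem 1.** *Given a proper coloring of $G$ with $\chi\ge2$ colors, SVC with any number of stages can be approximated within $2-2/\chi$ in polynomial time.*

*Proof.* Solve (LP). Choose a color uniformly at random, and choose $t$ uniformly in $(0,1/2)$. Set $\theta_v=1-t$ if $v$ has the chosen color, and $\theta_v=t$ otherwise. On each path of the scenario tree, buy $v$ at the first node with $q_v^\nu\ge\theta_v$.

Adjacent vertices satisfy $\theta_u+\theta_v\le1$, so the solution is feasible. The density of $\theta_v$ is at most $2-2/\chi$, so $v$ is bought at $\nu$ with probability at most $(2-2/\chi)x_v^\nu$. There are polynomially many outcomes, and we take the cheapest. ∎

Planar graphs can be four-colored in polynomial time [18]. Graphs of treewidth $w$ can be colored greedily with $w+1$ colors, and outerplanar graphs have treewidth at most 2.

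### 3.2. Hardness

**Construction.** Fix $r\ge3$ and let $T=\lceil r/2\rceil$. Let $J$ be a graph on $\mathbb Z_N\times\{0,1\}$ in which $(a,0)$ is adjacent to $(a,1)$ for every $a$. Its vertex cover number is $\mathrm{vc}(J)$.

We build a graph $G_r$ with levels $1,\dots,T$. Level $\ell$ has a *cell* for each string $I=(i_\ell,\dots,i_{T-1})\in\mathbb Z_N^{T-\ell}$, consisting of two vertices $(I,0)$ and $(I,1)$. Level $T$ thus has one cell, whose string is empty. If $r$ is odd, this last cell has only one vertex. Two distinct vertices are adjacent when the string of one is a suffix of the string of the other, equality included.

The graph $G_r$ has an elimination forest of depth $r$. The graph $G_3$ is a matching joined to one hub, and it is outerplanar. The graph $G_4$ is a matching joined to two adjacent hubs, and it is planar.

Each stage $\ell\ge2$ reveals an independent uniform $j_\ell\in\mathbb Z_N$. If $r$ is odd, stage $T$ also reveals a fair bit, which serves as the bit $b$ of the single level-$T$ vertex. Put $j_1=i_T=0$, and give the level-$\ell$ vertex $(I,b)$ the *label* $(i_\ell+j_\ell,\,b)$. A scenario contains those edges of $G_r$ whose labels are adjacent in $J$.

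A level-$\ell$ vertex has price $N^{\ell-T}$ in stage $\ell$. Buying every vertex in its own stage costs $r$. All other prices are so large that one such purchase costs more than $r$ in expectation. We therefore consider only solutions that buy each vertex in its own stage or not at all.

**Lemma 1.** *This instance has $OPT\le r\cdot\mathrm{vc}(J)/(2N)$. From a solution of cost $z$ one can compute, in polynomial time, an independent set of $J$ of size at least $N(r-1-z)/\binom T2$.*

*Proof.* Fix a minimum cover of $J$, and buy each vertex whose label lies in it. The label is known in the vertex's own stage, and the solution is feasible. For a uniform cell of level $\ell$ and a random scenario, $i_\ell+j_\ell$ is uniform. Each level therefore costs $\mathrm{vc}(J)/N$, or half of this for a one-vertex level. This proves the first claim.

Now take any solution. For each level $\ell$ and each *index* $(i_\ell,\dots,i_{T-1};\,j_2,\dots,j_\ell)$, let $U_\ell\subseteq\{0,1\}$ be the set of bits whose vertex is left unbought. The edge within a two-vertex cell occurs in every scenario, so $|U_\ell|\le1$ for such cells. Their level costs $2-\Pr[U_\ell\ne\emptyset]$, where the index is uniform. A one-vertex level costs $1-\mathbb E|U_T|/2\ge1-\Pr[U_T\ne\emptyset]$. Hence

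$$\sum_\ell\Pr[U_\ell\neq\emptyset]\ge r-z.$$

Let $\Omega$ be the set of all $(i,j)$ for which the $T$ sums $i_\ell+j_\ell$ have a common value $a$. For each $\ell$, every level-$\ell$ index extends to exactly one point of $\Omega$. We may thus take all the probabilities above over a uniform point of $\Omega$.

Every integer $y\ge0$ satisfies $y\le1+\binom y2$. So there are levels $\ell<\ell'$ with

$$\Pr[U_\ell\ne\emptyset\text{ and }U_{\ell'}\ne\emptyset]\ge\gamma:=(r-1-z)\Big/\binom T2 .$$

Fix $j_s$ for $s<\ell'$ and $i_s$ for $s\ge\ell'$ so that the conditional probability is still at least $\gamma$. There remain $N$ points of $\Omega$, one for each $a$. Define

$$A=\{(a,b): b\in U_\ell\text{ at point }a\},\qquad A'=\{(a,b): b\in U_{\ell'}\text{ at point }a\}.$$

We claim that no edge of $J$ joins $(a,b)\in A$ to $(a',b')\in A'$. Consider the scenario $j$ of point $a'$, with revealed bit $b'$ if $r$ is odd. In this scenario the level-$\ell'$ vertex of point $a'$ with bit $b'$ is unbought and has label $(a',b')$. The two points agree on $j_2,\dots,j_\ell$. Hence, in the same scenario, the level-$\ell$ vertex of point $a$ with bit $b$ is unbought and has label $(a,b)$. The points also agree on $i_{\ell'},\dots,i_{T-1}$, so these two vertices are adjacent in $G_r$. By feasibility their labels are not adjacent in $J$, which proves the claim.

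It follows that $A\cap A'$ is independent. Moreover, if $(a,b)\in A$ and $(a,b')\in A'$, then $b=b'$, because $(a,0)$ and $(a,1)$ are adjacent. Thus $|A\cap A'|\ge\gamma N$. All the choices made here can be enumerated in polynomial time. ∎

**Theorem 2.** *For fixed $r\ge3$, every constant ratio below $2-2/r$ is VC-hard for $\lceil r/2\rceil$-stage SVC on the graphs $G_r$. In particular, with two stages, every constant below $3/2$ is VC-hard on planar graphs of treewidth 3, and every constant below $4/3$ is VC-hard on outerplanar graphs.*

*Proof.* Suppose that ratio $\rho<2-2/r$ is achievable. Choose $\delta\in(0,1/2)$ such that $z_0:=\rho r(1+2\delta)^2/2<r-1$.

Let $J_0$ be a vertex cover instance on $n$ vertices. By the Nemhauser–Trotter reduction [15], we may assume $\mathrm{vc}(J_0)\ge n/2$. If $\mathrm{vc}(J_0)>(1+2\delta)n/2$, then every cover has ratio at most $2/(1+2\delta)$. Otherwise it suffices to find an independent set of size $\Omega(n)$, since its complement has a constant ratio below 2.

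Take a maximal matching, with $N$ edges. If at least $\delta n$ vertices are unmatched, they form the required set. If not, then $2N\ge(1-\delta)n\ge n/(1+2\delta)$. The graph $J$ induced by the matched vertices then has $\mathrm{vc}(J)\le(1+2\delta)^2N$. On the instance built from $J$, the assumed algorithm returns a solution of cost at most $z_0$. Lemma 1 turns it into an independent set of size $\Omega(n)$. ∎

Extra stages can be given prohibitive prices. Theorems 1 and 2 therefore give the first four rows of Figure 1, and $r=2T$ gives the lower bound $2-1/T$.

The planar instances need very little uncertainty. We can make every second-stage price 1, with first-stage price 1 for the hubs and $1/N$ for the other vertices. A purchase in the wrong stage can then be moved to the right one at no extra cost. So only the edge set is random, and there are just two inflation factors, 1 and $N$.

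## 4. Reduction to bounded depth

We first record an algorithmic form of the fact that minor-free graphs are fractionally treedepth-fragile. The layering argument follows Dvořák and Sereni [8].

**Lemma 2.** *Fix a proper minor-closed class and $\varepsilon>0$. There is a constant $d$ such that, for $G$ in the class, one can compute in polynomial time a list of sets $D\subseteq V$ and an elimination forest of depth at most $d$ for each $G-D$. Every vertex belongs to at most an $\varepsilon$ fraction of the sets.*

*Proof.* By [6], for any fixed $K$ one can partition $V$ in polynomial time into $K$ parts so that deleting any one part leaves bounded treewidth. Take $K\ge2/\varepsilon$. Each remaining graph has a chordal supergraph of bounded clique number, which can be computed by [4].

It now suffices to prove the following for every $K'\ge2$. A chordal graph with clique number at most $\omega$ has a list of $(K')^{\omega-1}$ sets, with fraction at most $(\omega-1)/K'$ and depth at most $(K')^{\omega-1}$.

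The case $\omega=1$ is trivial. For $\omega\ge2$, take breadth-first layers in each component. We use two standard facts about chordal graphs. Each layer has clique number at most $\omega-1$. The neighbors that a component of one layer has in the preceding layer form a clique.

Apply induction to the disjoint union of the layers. In addition, delete every $K'$-th layer, trying all $K'$ offsets. We may assume that each surviving tree lies within one component of its layer. The surviving vertices of that component's clique lie on one root path, and we attach the tree below the deepest of them, if there is one. The fraction grows by $1/K'$ and the depth by a factor of at most $K'$. ∎

Buying all of $D$ may be too expensive. We pay for it through a stochastic form of the persistency argument of Nemhauser and Trotter [15]. From now on a scenario may contain a loop at $v$, meaning that $v$ must be bought by the time that scenario is complete.

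**Lemma 3.** *Fix a proper minor-closed class and $\varepsilon>0$. Given an SVC instance on a graph $G$ in the class, one can compute in polynomial time sets $C,D\subseteq V$, purchases of vertices in $D$, and a residual instance on $G-D$ with loops and unchanged prices, such that:*

1. *$G-D$ comes with an elimination forest of constant depth $d$.*
2. *The purchases in $D$ cost at most $2\varepsilon\,OPT$, and they extend every residual solution to a solution of the original instance.*
3. *The first-stage prices of $C$ sum to at most $2\,OPT$.*
4. *Some optimal solution of the original instance buys only vertices of $C$ in the first stage, and its restriction to $V\setminus D$ solves the residual instance.*

*Proof.* Represent a purchasing plan by the set $S$ of pairs $(v,\nu)$ such that $v$ has been bought at $\nu$ or earlier. Plans are closed under union and intersection. The cost $f(S)$ is a linear function of the indicator vector of $S$.

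Consider the instance on the bipartite double cover of $G$. Its solutions are the pairs of plans $(P,Q)$ such that, for every scenario $k$ and each orientation $uv$ of an edge of $E_k$, we have $(u,k)\in P$ or $(v,k)\in Q$. Theorem 1 with $\chi=2$ finds an optimal pair, and its cost is at most $2\,OPT$. The pair $(S^-,S^+)=(P\cap Q,P\cup Q)$ is feasible and has the same cost. In every scenario, each edge has an end in $S^-$ or both ends in $S^+$.

Let $S$ be optimal for the original instance, and put $S^*=(S\cup S^-)\cap S^+$. By the last observation, $S^*$ is feasible. By linearity,

$$f(S^*)+f(S\cap S^-)+f(S\cup S^+)=f(S)+f(S^-)+f(S^+).$$

The pair $(S\cap S^-,S\cup S^+)$ is feasible for the double cover, so it costs at least $f(S^-)+f(S^+)$. Hence $S^*$ is optimal, and $S^-\subseteq S^*\subseteq S^+$.

Let $C$ be the set of first-stage purchases of $S^+$. From the list in Lemma 2, choose the set $D$ on which $S^+$ spends least, and follow $S^+$ on $D$. This costs at most $\varepsilon f(S^+)\le2\varepsilon\,OPT$. The residual instance keeps the scenario edges inside $V\setminus D$. It also has a loop at $v\notin D$ in scenario $k$ whenever $(v,k)\in S^-$.

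Consider an edge $uv\in E_k$ with $u\in D$. Either $(u,k)\in S^+$ or $(v,k)\in S^-$, and in both cases the edge is covered. The solution $S^*$ proves the last assertion. ∎

## 5. Minor-closed classes with arbitrary prices

### 5.1. Non-triviality of the problem

The integrality gap of (LP) on $K_h$ is $2-2/h$. Rounding it therefore cannot give one constant below 2 for all minor-closed classes. Dynamic programming also fails, because the state of a single vertex is a set of scenarios.

We use a stronger relaxation and round it in $T$ ways. The $s$-th rounding pays less than twice the fractional cost of stage $s$, at the expense of the later stages. A suitable average of these roundings beats 2 in every stage.

### 5.2. Relaxation

Take a residual instance of depth $d$. For each vertex $v$ and each node $\nu$ of stage $s$, introduce a probability distribution $\mu_v^\nu$ on the maps $P_v\to\{1,\dots,s,\infty\}$. Such a map records the stage in which each vertex was bought, with $\infty$ meaning "not yet". We impose three constraints.

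- Forgetting $v$ turns $\mu_v^\nu$ into the distribution for the parent of $v$.
- Replacing the value $s$ by $\infty$ turns $\mu_v^\nu$ into the distribution for the parent of $\nu$.
- At a leaf $k$, every map in the support covers all edges and loops of $E_k$ inside $P_v$.

Let $x_v^\nu$ be the probability that $v$ receives the value $s$, and keep the objective of (LP). This is a linear relaxation of polynomial size, and we fix an optimal solution.

Local distributions of this kind are standard for deterministic problems; see, for example, [14]. The difficulty here is that early purchases must serve all later scenarios at once.

### 5.3. Algorithm

In the analysis we fix a path $\nu_1,\dots,\nu_T$ of the scenario tree. We write $x_v(\sigma)$ and $q_v(\sigma)$ for the values at $\nu_\sigma$, with $q_v(0)=0$. All probabilities refer to the algorithm's random choices.

**Lemma 4.** *Fix a stage $s$ and positive numbers $\theta_{s+1},\dots,\theta_T$ with sum at most $3/13$. One can generate random sets $W_s\subseteq\dots\subseteq W_T$, with $W_\sigma$ determined by stage $\sigma$, such that $W_T$ covers the realized scenario and*

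$$\Pr[v\in W_s]\le\beta\,q_v(s),\qquad \Pr[v\in W_\sigma\setminus W_{\sigma-1}]\le x_v(\sigma)/\theta_\sigma\quad(\sigma>s).$$

*Here $\beta=10/7$ if $s<T$, and $\beta=1$ if $s=T$.*

*Proof.* At $\nu_s$, sample a set $X$ from the roots of the elimination forest downwards. Include $v$ with its probability, under $\mu_v^{\nu_s}$, of being bought by stage $s$, conditional on the choices for its ancestors. By consistency, $X\cap P_v$ is distributed as the set bought by stage $s$ under $\mu_v^{\nu_s}$.

If $s=T$, take $W_T=X$. This is a cover, because every edge lies inside some $P_v$.

Let $s<T$. For $0\le h\le|P_v|$, condition the local distributions on the following event: among the first $h$ vertices of $P_v$, exactly those in $X$ are bought by stage $s$. Let $a_v(h)$ be the conditional probability that $v$ is bought by stage $s$. For $\sigma>s$, let $b_v^\sigma(h)$ be the conditional probability that it is bought in stage $\sigma$. These numbers can be computed at $\nu_s$ and $\nu_\sigma$, respectively. They are martingales in $h$, starting at $q_v(s)$ and $x_v(\sigma)$. The last value of $a_v$ is the indicator of $v\in X$. Define

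$$W_s=\{v: a_v(h)\ge 7/10\text{ for some }h\},$$

$$W_\sigma=W_{\sigma-1}\cup\{v: b_v^\sigma(h)\ge\theta_\sigma(1-a_v(h))\text{ for some }h\}.$$

Note that $X\subseteq W_s$.

Suppose that a scenario edge $uv$, with $u\in P_v$, has no end in $W_T$. Put $h=|P_u|$. Since $u\notin X$, we have $a_u(h)=0$. Every map in the support of $\mu_v^{\nu_T}$ covers the edge, so

$$1\le\sum_{\sigma>s}b_u^\sigma(h)+a_v(h)+\sum_{\sigma>s}b_v^\sigma(h)
\le\frac3{13}+a_v(h)+\frac3{13}\bigl(1-a_v(h)\bigr).$$

The right side is less than 1, because $a_v(h)<7/10$. This contradiction shows that $W_T$ is a cover.

The bound for $W_s$ is Doob's maximal inequality. For $\sigma>s$, let $H$ be the first $h$ with $b_v^\sigma(h)\ge\theta_\sigma(1-a_v(h))$, or $\infty$ if there is none. A vertex in $W_\sigma\setminus W_{\sigma-1}$ has $H<\infty$ and is not in $X$. By optional stopping, this has probability

$$\mathbb E[1-a_v(H);\,H<\infty]\le\frac{\mathbb E[b_v^\sigma(H);\,H<\infty]}{\theta_\sigma}\le\frac{x_v(\sigma)}{\theta_\sigma}.\qquad∎$$

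For $s=1$ we can buy these sets directly. For $s>1$ we cannot, since the bound for $W_s$ involves $q_v(s)$, whereas the relaxation pays the stage-$s$ price only on $x_v(s)$. The next lemma repairs this.

**Lemma 5.** *From the sets of Lemma 4 one obtains a random solution that buys $v$ in stage $\sigma$ with probability at most*

$$2x_v(\sigma)\ \ (\sigma<s),\qquad (4-2\sqrt2)\,\beta\,x_v(s)\ \ (\sigma=s),\qquad (2+1/\theta_\sigma)\,x_v(\sigma)\ \ (\sigma>s).$$

*Proof.* Choose $t$ uniformly in $(0,1/2)$, independently of the sets. A vertex $v$ not yet bought is bought in stage $\sigma$ according to the following rule.

- If $\sigma<s$, buy it when $q_v(\sigma)\ge t$.
- If $\sigma\ge s$, buy it when $q_v(\sigma)>1-t$, or when $v\in W_\sigma$ and $q_v(\sigma)\ge t$.

A vertex with a loop has $q_v(T)=1$, so it is bought. For any other scenario edge $uv$ we have $q_u(T)+q_v(T)\ge1$. If one value is below $t$, the other exceeds $1-t$ and that end is bought. Otherwise an end in $W_T$ is bought. So the solution is feasible.

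The bound for $\sigma<s$ is immediate. A purchase in stage $\sigma>s$ requires that $v\in W_\sigma\setminus W_{\sigma-1}$, or that one of $t$ and $1-t$ lies in $[q_v(\sigma-1),q_v(\sigma)]$. Since $t$ and $1-t$ range over disjoint intervals, the latter event has probability at most $2x_v(\sigma)$.

For stage $s$, put $a=q_v(s-1)$, $q=q_v(s)$ and $y=q-a$. A purchase requires $t>a$. It also requires either $t>1-q$, or both $v\in W_s$ and $t\le\min(q,1-q)$. As $\beta\ge1$, its probability is at most $\beta g$, where

$$g=2q\bigl(\min(q,1-q)-a\bigr)_++2\bigl(\tfrac12-\max(a,1-q)\bigr)_+ .$$

If $q\le1/2$, then $g=2qy\le y$. If $q>1/2$ and $a\ge1-q$, then $g=(1-2a)_+\le y$. In the remaining case, $(1-q-a)/(q-a)\le(1-q)/q$, and so

$$g=y+(2q-1)(1-q-a)\le y\left(4-2q-\frac1q\right)\le(4-2\sqrt2)\,y.\qquad∎$$

**Theorem 3.** *On every fixed proper minor-closed class, two-stage SVC has a polynomial-time $15/8$-approximation. For each fixed $T$, the $T$-stage problem on the class has a polynomial-time $(2-50^{-T})$-approximation.*

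*Proof.* Apply Lemma 3 and solve the relaxation of the residual instance. Its value is at most $OPT$.

Let $T=2$. Buying the sets of Lemma 4 with $s=1$ and $\theta_2=3/13$ loses factors $(10/7,\,13/3)$ in the two stages. Lemma 5 with $s=2$ loses factors $(2,\,4-2\sqrt2)$. Use these two solutions with probabilities $2/9$ and $7/9$. The resulting factors are

$$\frac{118}{63}<1.8742\qquad\text{and}\qquad\frac{26}{27}+\frac79(4-2\sqrt2)<1.8742.$$

With $\varepsilon=10^{-4}$ in Lemma 3, the overall ratio is below $15/8$.

For general $T$, choose $s\in\{1,\dots,T\}$ with probability $\pi_s$ proportional to $50^s$. Apply Lemma 5 with $\theta_\sigma=\frac3{13}2^{s-\sigma}$. Since $\frac{10}7(4-2\sqrt2)<1.7$, the factor lost in stage $\sigma$ is at most

$$2-0.3\,\pi_\sigma+\frac{13}3\sum_{s<\sigma}\pi_s2^{\sigma-s}\le2-\left(0.3-\frac{13}{72}\right)\pi_\sigma\le2-\frac{\pi_\sigma}{10}.$$

We have $\pi_\sigma\ge49\cdot50^{-T}$, so it suffices to take $\varepsilon=50^{-T}$.

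To remove the randomness, try every $s$ and the polynomially many relevant values of $t$. For fixed $s$ and $t$, the cost incurred at and below a stage-$s$ node is a sum over $v$ of terms depending only on $X\cap P_v$. The set $X$ can therefore be chosen by conditional expectations. ∎

## 6. Restricted inflation

**Motivation.** In the hard planar instances, inflation is unbounded and differs between vertices. We show that removing either feature yields an approximation scheme.

**Algorithm.** The algorithm keeps a short list of first-stage choices for each subtree of the elimination forest. To combine the lists at a vertex, it guesses the behavior of the ancestors on a small sample of scenarios. This is a recursive use of the exhaustive sampling idea of Arora, Karger and Karpinski [2].

**Theorem 4.** *Fix a proper minor-closed class and $\varepsilon>0$, and consider two-stage SVC on this class.*

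*(a) If $c_v^k\le\lambda c_v^0$ for all $v,k$, where $\lambda$ is fixed, there is a randomized polynomial-time algorithm with expected ratio $1+\varepsilon$.*

*(b) If $c_v^k=\lambda_kc_v^0$ for all $v,k$, with arbitrary $\lambda_k>0$, there is a deterministic quasi-polynomial-time algorithm with ratio $1+\varepsilon$.*

*Proof.* Buy and remove all vertices with $c_v^0=0$. Apply Lemma 3 with $\varepsilon/4$. Restrict its optimal solution to the residual instance. Let $X^*\subseteq C$ be the first-stage purchases of this restriction, and let $Z_k^*$ be all the vertices it owns in scenario $k$. In case (a), put $\lambda_k=\lambda$.

Let $V_u$ be the subtree of $u$, and let $\kappa_u=c^0(C\cap V_u)$. For $X\subseteq C\cap V_u$ and a set $B$ of proper ancestors of $u$, define

$$R_u(X,k,B)=\min\{c^k(Y):\ Y\subseteq V_u,\ \ X\cup Y\cup B\text{ covers all edges of }E_k\text{ meeting }V_u\}.$$

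This can be computed by dynamic programming. Since $X$ could be bought in recourse instead,

$$0\le R_u(\emptyset,k,B)-R_u(X,k,B)\le\lambda_k\kappa_u. \tag{1}$$

For the analysis, define

$$\Phi_u(X)=c^0(X)+\sum_kp_kR_u\bigl(X,k,Z_k^*\cap(P_u\setminus\{u\})\bigr).$$

Let $z_u$ be the amount that the optimal solution spends on $V_u$, and put $\eta=\varepsilon/(4d)$. We construct lists $\mathcal L_v$ of subsets of $C\cap V_v$ such that, if $v$ has height $h$,

$$\mathbb E\min_{X\in\mathcal L_v}\Phi_v(X)\le z_v+h\eta\kappa_v. \tag{2}$$

In case (b) the lists are deterministic. A leaf has height 0, and its list consists of all subsets of $C\cap\{v\}$.

*Constructing the lists.* Let $v$ have height $h\ge1$, and let $M_{h-1}$ bound the sizes of all lists of smaller height. In case (a) put $L=\lambda$ and $\omega_k=1$. In case (b) put $L=d$ and $\omega_k=d/\lambda_k$. Let

$$n=\lceil8L^2\eta^{-2}\ln(2M_{h-1})\rceil.$$

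A *guess* consists of scenarios $k_1,\dots,k_n$, a set $B_0\subseteq C\cap P_v$, and sets $B_1,\dots,B_n\subseteq P_v$. In case (a), draw the scenarios once, independently from $p$, and enumerate all choices of the sets. In case (b), enumerate the scenarios as well.

For each guess and each child $u$ of $v$, choose $X_u\in\mathcal L_u$ minimizing

$$\widehat\Phi_u(X)=c^0(X)+\sum_kp_kR_u(X,k,B_0)+\frac1n\sum_{i=1}^n\omega_{k_i}\bigl[R_u(X,k_i,B_i)-R_u(X,k_i,B_0)\bigr].$$

Add the set $(B_0\cap\{v\})\cup\bigcup_uX_u$ to $\mathcal L_v$.

*Proof of (2).* Condition on the children's lists. Consider a random guess with $B_0=X^*\cap P_v$ and independent pairs $(k_i,B_i)$, chosen as follows.

In case (a), use the algorithm's sample and put $B_i=Z^*_{k_i}\cap P_v$.

In case (b), let $K=\{k:Z_k^*\cap P_v\ne B_0\}$. An optimal solution never spends more on a vertex than its first-stage price. Summing this over $P_v$ gives $\sum_{k\in K}p_k\lambda_k\le d$. For $k\in K$, choose the pair $(k,Z_k^*\cap P_v)$ with probability $p_k\lambda_k/d$. With the remaining probability choose $(1,B_0)$.

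In both cases the guess is among those enumerated, and $\mathbb E\,\widehat\Phi_u(X)=\Phi_u(X)$ for every $X$. By (1), the random part of $\widehat\Phi_u(X)-\widehat\Phi_u(\emptyset)$ is an average of $n$ independent variables in $[-L\kappa_u,L\kappa_u]$. Hoeffding's lemma bounds the expected maximum, over $X\in\mathcal L_u$, of its absolute deviation from its mean by

$$L\kappa_u\sqrt{2\ln(2M_{h-1})/n}\le\eta\kappa_u/2.$$

Hence $\mathbb E\,\Phi_u(X_u)\le\min_{X\in\mathcal L_u}\Phi_u(X)+\eta\kappa_u$.

Let $X$ be the set produced by this guess. Treating $v$ as the optimal solution does shows that

$$\Phi_v(X)\le\Bigl(z_v-\sum_uz_u\Bigr)+\sum_u\Phi_u(X_u).$$

Since $\sum_u\kappa_u\le\kappa_v$, inequality (2) follows by induction.

*Cost and running time.* At a root, $\Phi_v(X)$ is the true cost of $X$ with optimal recourse, so we can evaluate it and select the best list entry. The total expected cost is at most $OPT+d\eta\,c^0(C)\le(1+\varepsilon/2)OPT$. The purchases in $D$ add at most $(\varepsilon/2)OPT$.

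In case (a) we may take $M_h=2^{d(n+1)}$, so every list has constant size. In case (b) we may take $M_h=2^{d(n+1)}m^n$. Then $\ln M_h=O(\ln M_{h-1}\cdot\ln(2m))$, and every list has size $\exp(O(\ln^d(2m)))$. ∎

## 7. Conclusion

Unless the factor 2 for vertex cover can be improved, coloring gives the best ratio for stochastic vertex cover on planar and outerplanar graphs, and on graphs of bounded treewidth when there are enough stages.

We have not determined the best ratio that holds on all proper minor-closed classes. Under the same hypothesis, it lies between $3/2$ and $15/8$ for two stages, and between $2-1/T$ and $2-50^{-T}$ for $T$ stages. It also remains open whether the scheme of Theorem 4(b) can be made polynomial, and what the planar ratio is when some edges must be covered in the second stage, as [17] permits.
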